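# ADAPTIVE IMPORTANCE SAMPLING WITHOUT MARTINGALE LIMIT THEOREMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Short proofs are given of Oh and Berger's convergence theorems for Adaptive Importance Sampling (AIS) of $E\varphi=\int\varphi f/\int f$. Their assumptions are kept, chiefly bounded weights and, for normality, an importance function continuous in its parameter. Consistency, for $\varphi$ with finite second moment, follows from one variance bound. Normality is reduced to the i.i.d. case by an inequality which says that the characteristic function of a weighted drawing is Lipschitz in the weight. No martingale limit theorem or Lindeberg condition is used, two moments of $\varphi$ suffice, and the stage sizes are unrestricted. The variance estimate is strongly consistent when $\varphi$ has four moments and the statistic driving the adaptation has two. The last condition is used, but not stated, in the original theorem, and an example shows that it cannot simply be omitted.

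## 1 Introduction

### 1.1 Monte Carlo Importance Sampling

Let $f\ge 0$ be a function on $R^p$ with finite positive integral, and consider the computation of

$$E\varphi=\frac{\int\varphi(\theta)f(\theta)d\theta}{\int f(\theta)d\theta}.$$

Basic Importance Sampling (BIS) takes i.i.d. drawings from a density $g$ and averages the values of $\varphi$ with weights $w=f/g$. Its large sample behavior is governed by the classical limit theorems.

Building on Kloek and van Dijk (1978), Oh and Berger (1989, 1992) let $g$ be revised during the run, and pooled the drawings from all stages. The drawings are then dependent. In their Theorems 3.1 and 3.2 they showed, under assumptions recalled in section 3.1, that the pooled estimate is nevertheless consistent and approximately normal. We follow the numbering of the 1989 report, called OB below.

### 1.2 Preview of Results

The proofs here rest on two elementary lemmas. The first is a law of large numbers for nonnegative terms. The second bounds the effect of changing the importance function for a single drawing. Adding these bounds over the drawings compares AIS directly with BIS run from the limiting importance function.

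Section 2 recalls the algorithm and discusses earlier proofs. Section 3 gives the lemmas and theorems, and section 4 some closing comments. The theorems are deduced in the appendix, which ends with the example mentioned in the abstract. No proof depends on that example.

## 2 Adaptive Importance Sampling

### 2.1 Algorithm

Multiplying $f$ by a constant changes none of the estimates, so we take $\int f=1$. Fix a family of densities $\{g_\lambda;\lambda\in\Lambda\}$, a vector statistic $\xi(\theta)$, a starting value $\lambda^{(0)}$, and positive integers $n_1,n_2,\ldots$. Put $n^{(k)}=n_1+\cdots+n_k$, and let $w_\lambda=f/g_\lambda$, with $w_\lambda=0$ where $f=0$.

**Stage $k$.** Given the past, take $n_k$ i.i.d. drawings from $g_{\lambda^{(k-1)}}$. Number the drawings of all stages consecutively as $\theta_1,\theta_2,\ldots$. Write $\lambda_j$ for the parameter used in drawing $\theta_j$, and set

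$$W_j=w_{\lambda_j}(\theta_j),\qquad A_n(h)=\frac1n\sum_{j=1}^n h(\theta_j)W_j .$$

With $n=n^{(k)}$, the estimate and the new parameter are

$$\hat E^{(k)}\varphi=\frac{A_n(\varphi)}{A_n(1)},\qquad \lambda^{(k)}=\hat E^{(k)}\xi. \tag{1}$$

Accuracy is assessed by

$$\hat\sigma^{2(k)}=\frac{1}{A_n(1)^2}\cdot\frac1n\sum_{j=1}^n\big(\varphi(\theta_j)-\hat E^{(k)}\varphi\big)^2W_j^2 . \tag{2}$$

Expanding the square shows that (2) is the estimate defined by OB's equations (14)–(18).

### 2.2 Discussion and Comparison with Other Proofs

#### 2.2.1 Oh and Berger's Proof

OB treat each stage total as a martingale increment. For consistency and for the variance estimate they use a martingale strong law from Feller (1971). For normality they verify the hypotheses of Hall and Heyde (1980, Cor. 3.1) for linear combinations of numerator and denominator, and then apply the delta method. The verification involves the fourth moment of a stage total, which is the source of their condition $\sum_{l\le k}n_l^2/(n^{(k)})^2\to0$.

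#### 2.2.2 Later Proofs

The shortest later treatments we know work one drawing at a time. Lapeyre and Lelong (2011) invoke the strong law and central limit theorem for locally square integrable martingales. Ryu and Boyd (2014) check the conditions of a martingale central limit theorem with fourth moments.

Closest to our setting are Delyon and Portier (2018). They check Lindeberg's condition with moments of order $2+\eta$, apply Hall and Heyde's corollary, and finish with the delta method. We take from them the consecutive numbering of drawings, the observation that stage sizes do not matter, and the view of AIS as matching an "oracle" that knows the limiting importance function.

These papers also cover unbounded weights and other updating rules. All of them, however, leave the dependence to a martingale limit theorem.

#### 2.2.3 The Present Proof

Here the dependence is handled by orthogonality in Lemma 3.1 and by one telescoping sum. The only central limit theorem quoted is the one for i.i.d. variables with finite variance.

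Several ingredients are old. Lemma 3.1 combines Rajchman's passage through the squares (see Chung (1974, Thm. 5.1.2)) with Etemadi's (1981) use of monotonicity. Replacing summands one at a time goes back to Lindeberg (1922). Identity (6) below is an integrated form of the size bias relation; see Arratia, Goldstein and Kochman (2019).

The step we have not found elsewhere is Lemma 3.2. A proof of the martingale central limit theorem, such as Billingsley (1995, Thm. 35.12), compares each increment with a normal variable. That calls for a Taylor remainder, a truncation, and Lindeberg's condition. Lemma 3.2 compares each drawing with another importance sampling drawing, and none of these is needed.

## 3 Convergence

### 3.1 Notations and Assumptions

As in OB, $E$ is expectation under $f$, and $E^*$ is expectation over the simulation. Let $\mathcal F_j$ be generated by $\theta_1,\ldots,\theta_j$. Then $\lambda_j$ is $\mathcal F_{j-1}$-measurable, and given $\mathcal F_{j-1}$ the drawing $\theta_j$ has density $g_{\lambda_j}$. OB's assumptions are as follows.

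**Assumption I:** Every importance function used has the support of $f$.

**Assumption II:** $E|\varphi|<\infty$.

**Assumption III:** For some constant $M$, every importance function used satisfies $f\le Mg_{\lambda_j}$.

**Assumption IV:** $E|\xi|<\infty$.

**Assumption V:** $g_\lambda(\theta)$ is continuous in $\lambda$ for each $\theta$.

Under IV, put $\lambda^*=E\xi$. As in OB, it is understood that $\lambda^*$ and all $\lambda^{(k)}$ lie in $\Lambda$. We take $\varphi$ scalar; vectors are handled by components and linear combinations.

Since $w_\lambda g_\lambda=f$, for $r=1,2,\ldots$ and any $H$ that is nonnegative or $f$-integrable,

$$E^*\big(H(\theta_j)W_j^r\mid\mathcal F_{j-1}\big)=\int H\,w_{\lambda_j}^{\,r-1}f . \tag{3}$$

Finally, define

$$h=\varphi-E\varphi,\qquad \sigma^2=\int h^2w_{\lambda^*}f,\qquad \delta(\lambda)=\int h^2\,|w_\lambda-w_{\lambda^*}|\,f .$$

A bar, as in $\bar Y_n$, denotes the average of the first $n$ terms of a sequence.

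### 3.2 Consistency

**Lemma 3.1** *Let $Y_j$ be $\mathcal F_j$-measurable with $E^*Y_j^2\le C$ for all $j$, and put $m_j=E^*(Y_j\mid\mathcal F_{j-1})$.*

*(i) $E^*(\bar Y_n-\bar m_n)^2\le C/n$.*

*(ii) If $Y_j\ge0$ and $m_j\to m$ a.s., then $\bar Y_n\to m$ a.s.*

*Proof.* The variables $Y_j-m_j$ are orthogonal, with second moments at most $C$. This gives (i). By (i), $\sum_r(\bar Y_{r^2}-\bar m_{r^2})^2$ has finite expectation, so its terms tend to zero a.s. Hence $\bar Y_{r^2}\to m$ a.s. in case (ii). For $r^2\le n<(r+1)^2$, nonnegativity gives

$$\frac{r^2}{(r+1)^2}\,\bar Y_{r^2}\le\bar Y_n\le\frac{(r+1)^2}{r^2}\,\bar Y_{(r+1)^2},$$

and both bounds tend to $m$. □

**Theorem 3.1** *Under assumptions I–III, if $E\varphi^2<\infty$, then $A_n(\varphi)\to E\varphi$ and $A_n(1)\to1$ a.s. In particular,*

$$\hat E^{(k)}\varphi\xrightarrow{a.s.}E\varphi\quad\text{as }k\to\infty .$$

*Proof.* See the appendix. □

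**Corollary 3.1** *Under assumptions I–V, if $E\varphi^2<\infty$, then $\sigma^2<\infty$ and $E^*\delta(\lambda_j)\to0$. If also $E|\xi|^2<\infty$, then $\delta(\lambda_j)\to0$ a.s.*

*Proof.* If $E|\xi|^2<\infty$, then $\lambda_j\to\lambda^*$ a.s. by Theorem 3.1. Under IV alone, (3) gives, for any bounded $b$,

$$E^*|A_n(\xi)-E\xi|\le E^*|A_n(b)-Eb|+2E|\xi-b| .$$

The first term on the right tends to zero by Lemma 3.1(i), and the second can be made arbitrarily small. Since $A_n(1)\to1$, it follows that $\lambda_j\to\lambda^*$ in probability.

The set $\Lambda_0=\{\lambda\in\Lambda: f\le Mg_\lambda\text{ a.e.}\}$ contains every $\lambda_j$ by III, and is closed in $\Lambda$ by V. It therefore contains $\lambda^*$. Thus $\sigma^2\le MEh^2$, and $\delta\le MEh^2$ on $\Lambda_0$. By V and dominated convergence, $\delta(\lambda)\to0$ as $\lambda\to\lambda^*$ in $\Lambda_0$. Both limits follow. □

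### 3.3 Approximate Normality

Let

$$c_\lambda(s)=\int e^{ishw_\lambda}g_\lambda\,d\theta \tag{4}$$

be the characteristic function of one weighted drawing from $g_\lambda$.

**Lemma 3.2** *Suppose that $E|h|<\infty$, and that $g_\lambda$ and $g_{\lambda^*}$ are positive a.e. where $f$ is. Then, for all real $s$,*

$$|c_\lambda(s)-c_{\lambda^*}(s)|\le\tfrac12s^2\delta(\lambda). \tag{5}$$

*Proof.* Insert $e^{ix}=1+ix\int_0^1e^{irx}dr$ in (4). Because $w_\lambda g_\lambda=f$,

$$c_\lambda(s)=1+is\int_0^1\!\!\int e^{irshw_\lambda}\,hf\,d\theta\,dr . \tag{6}$$

The parameter now appears only in the exponent. Subtract the same formula for $\lambda^*$, and use $|e^{ix}-e^{iy}|\le|x-y|$ and $\int_0^1r\,dr=\frac12$. □

**Theorem 3.2** *Let assumptions I–V hold, with any fixed stage sizes, and let $k\to\infty$.*

*a) If $E\varphi^2<\infty$, then*

$$\sqrt{n^{(k)}}\,\big(\hat E^{(k)}\varphi-E\varphi\big)\xrightarrow{d}N(0,\sigma^2).$$

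*b) If $E\varphi^4<\infty$, then $\hat\sigma^{2(k)}\to\sigma^2$ in probability. If also $E|\xi|^2<\infty$, the convergence is almost sure.*

*Proof.* See the appendix. □

Part a) contains OB's Theorem 3.2 a), without its fourth moment and its condition on the stage sizes.

OB state part b) with almost sure convergence, and do not list $E|\xi|^2<\infty$ among its hypotheses. Their proof does use this condition, through their Corollary 3.1. With it, their statement is contained in ours. Without it, their statement is false:

**Proposition 3.1** *There is an example satisfying assumptions I–V, with $\varphi$ bounded and all $n_k=1$, in which $\limsup_k\hat\sigma^{2(k)}>\sigma^2$ a.s.*

*Proof.* See the appendix. □

## 4 Conclusions and Generalizations

For bounded weights, the limit theory of AIS needs little beyond that of BIS. The single quantity $\delta(\lambda)$ controls both the distance from the oracle and the drift of the variance estimate.

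The updating rule $\lambda^{(k)}=\hat E^{(k)}\xi$ enters only through Corollary 3.1. Theorem 3.1 therefore holds for any rule based on past drawings that satisfies I–III. If such a rule has $E^*\delta(\lambda_j)\to0$ for some fixed $\lambda^*\in\Lambda_0$, then Theorem 3.2 a) holds for it as well. As in OB, the limits are taken along nonrandom sample sizes; normality at a data-dependent stopping time is not claimed.

## APPENDIX

### Proof of Theorem 3.1

Let $H\ge0$ have $EH^2<\infty$, and put $Y_j=H(\theta_j)W_j$. By (3), $m_j=EH$ and $E^*Y_j^2\le MEH^2$. Lemma 3.1(ii) gives $A_n(H)\to EH$ a.s. Take $H=\varphi^+$, $\varphi^-$ and $1$, and use (1). □

### Proof of Theorem 3.2 a)

Let $S_n=nA_n(h)$ and $S_0=0$. Put $\psi_j(s)=E^*e^{isS_j}$ and $c=c_{\lambda^*}$. Conditioning on $\mathcal F_{j-1}$ gives $\psi_j(s)=E^*\big(e^{isS_{j-1}}c_{\lambda_j}(s)\big)$. So, by Lemma 3.2,

$$|\psi_j(s)-c(s)\psi_{j-1}(s)|\le\tfrac12s^2E^*\delta(\lambda_j).$$

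Since $|c|\le1$ and $\psi_0=1$, these errors add. Taking $s=t/\sqrt n$,

$$\Big|E^*e^{itS_n/\sqrt n}-c(t/\sqrt n)^n\Big|\le\frac{t^2}{2n}\sum_{j=1}^nE^*\delta(\lambda_j),$$

and the right side tends to zero by Corollary 3.1.

Now $c$ is the characteristic function of a variable with mean $Eh=0$ and variance $\sigma^2$. The i.i.d. central limit theorem gives $c(t/\sqrt n)^n\to e^{-\sigma^2t^2/2}$, and hence $S_n/\sqrt n\xrightarrow{d}N(0,\sigma^2)$. For $n=n^{(k)}$,

$$\sqrt n\,\big(\hat E^{(k)}\varphi-E\varphi\big)=\frac{S_n/\sqrt n}{A_n(1)},$$

and $A_n(1)\to1$ by Theorem 3.1. □

### Proof of Theorem 3.2 b)

Put $Y_j=h(\theta_j)^2W_j^2$. By (3),

$$E^*Y_j^2\le M^3Eh^4,\qquad |m_j-\sigma^2|\le\delta(\lambda_j).$$

By Corollary 3.1 and Lemma 3.1(i), $\bar Y_n\to\sigma^2$ in probability. If $E|\xi|^2<\infty$, Lemma 3.1(ii) gives this limit a.s. For $n=n^{(k)}$, the triangle inequality in $R^n$ and (2) yield

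$$\Big|A_n(1)\sqrt{\hat\sigma^{2(k)}}-\sqrt{\bar Y_n}\Big|\le M\,\big|\hat E^{(k)}\varphi-E\varphi\big| . \tag{7}$$

By Theorem 3.1, the right side tends to $0$ and $A_n(1)$ tends to $1$, a.s. □

### Proof of Proposition 3.1

Two standard facts are used for this example only; see Williams (1991).

- (A) An average of $n$ uniformly bounded martingale differences is a.s. eventually at most $n^{-1/3}$ in absolute value. This follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.
- (B) If $G_j\in\mathcal F_j$ and $\sum_j P(G_j\mid\mathcal F_{j-1})=\infty$ a.s., then a.s. infinitely many $G_j$ occur. This is Lévy's extension of the Borel–Cantelli lemma.

The parameter is $\lambda=(u,v)\in R^2$. Its first coordinate reveals the approximate sample size, and the importance function uses this to provoke occasional jumps in the second.

**i. Construction.** Let $f=1/4$ on four disjoint unit intervals $I_1,\ldots,I_4$, and $f=0$ elsewhere. Put $N_m=2^{17^m}$ for $m\ge10$. Define $\xi=(\xi_1,\xi_2)$ and $\varphi$ as follows, each being zero where not specified.

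- On $I_1$, $\xi_1$ takes the values $1$ and $-\sqrt2$, in proportions making $E\xi_1=0$.
- On disjoint subintervals of $I_2$ of lengths $4/(m(m+1)N_m)$, $m\ge10$, let $\xi_2=N_m$. Then $\int_{\{\xi_2\ge N_m\}}\xi_2f=1/m$ and $E\xi_2=1/10$.
- On the two halves of $I_3$, $\varphi$ equals $1$ and $-1$.

The intervals $[N_m^{-4},N_m^{-1/4}]$ are disjoint and shrink to $0$. So there is a continuous $\alpha:R\to[0,1]$ with $\alpha(0)=0$ and $\alpha(u)=1/N_m$ whenever $|u|$ lies in the $m$th of them. Also choose a continuous $\beta:R\to[1,2]$ with $\beta(1/10)=1$ and $\beta(v)=2$ for $v\ge1/4$. Set

$$g_\lambda=f\ \text{ on }I_1,\qquad g_\lambda=f\max\{1,\alpha(u)\xi_2\}\ \text{ on }I_2,\qquad g_\lambda=f/\beta(v)\ \text{ on }I_3 .$$

These pieces have total mass at most $3/4+1/10$. Spread the remaining mass uniformly over $I_4$. Assumptions I–V hold with $M=2$. Moreover $\lambda^*=(0,1/10)$, $g_{\lambda^*}=f$ and $\sigma^2=1/4$. Take all $n_k=1$ and any $\lambda^{(0)}$.

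**ii. The first coordinate.** We have $nA_n(\xi_1)=a-b\sqrt2$, where $a,b$ are nonnegative integers with $a+b\le n$. Almost surely they are eventually not both zero, and then

$$|a-b\sqrt2|=\frac{|a^2-2b^2|}{a+b\sqrt2}\ge\frac1{2n}.$$

Together with (A) and $A_n(1)\to1$, this gives $n^{-3}\le|u^{(n)}|\le n^{-1/4}$ eventually, a.s. Hence, a.s. for all large $m$, the drawings with $N_m<j\le2N_m$ all use $\alpha=1/N_m$.

**iii. The second coordinate.** For such a drawing, $\xi_2w_{\lambda_j}=\min\{\xi_2,N_m\}$. The event $G_j=\{\xi_2(\theta_j)W_j=N_m\}$ therefore has conditional probability

$$\int_{\{\xi_2\ge N_m\}}\frac{\xi_2f}{N_m}=\frac1{mN_m}.$$

There are $N_m$ such drawings for each $m$, and $\sum1/m=\infty$. By (B), a.s. there are infinitely many $m$ for which one of these events occurs. For such $m$ and $2N_m\le n\le3N_m$, we have $A_n(\xi_2)\ge1/3$. If $m$ is large, it follows that $v^{(n)}\ge1/4$, so the drawings with $2N_m<j\le3N_m$ all use $\beta=2$.

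**iv. The variance estimate.** Let $Y_j=\varphi(\theta_j)^2W_j^2$. By (3), $m_j$ is one quarter of the value of $\beta$ used for drawing $j$. By iii, a.s. for infinitely many $n$ of the form $3N_m$,

$$\bar m_n\ge\tfrac23\cdot\tfrac14+\tfrac13\cdot\tfrac12=\tfrac13 .$$

By (A), $\bar Y_n-\bar m_n\to0$ a.s. Then (7) and Theorem 3.1 give $\limsup_k\hat\sigma^{2(k)}\ge1/3>\sigma^2$ a.s. □
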